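# Counting Weak Factors in High-Dimensional Time Series from Contemporaneous and Lagged Covariances

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine, up to logarithmic factors, how many observations $n$ are needed to count the factors of a $p$-dimensional time series. We assume a fixed number of stationary Gaussian factors with geometrically decaying autocorrelations and a nondegenerate spectrum, incoherent loadings, independent heteroskedastic sub-Gaussian noise, and $n$ polynomially related to $p$. The factors may have widely different strengths and general lead–lag dependence. A matrix equation in their contemporaneous and lagged covariances defines critical sample sizes $n_j^*$. A polynomial-time estimator that knows nothing about the dynamics avoids overestimation and finds at least $j$ factors when $n\ge n_j^*\log^8p$. No estimator can do both, uniformly over the loadings and the noise, when $n=o(n_j^*/\log p)$. Methods based on the contemporaneous covariance need at least of order $N=p/\lambda^2$ observations to find a factor of variance $\lambda$. If one factor is pervasive and the standardized factors follow a fixed generic first-order autoregression, the requirement falls to $N^{1/2}$. Chains of lead–lag dependence give the intermediate orders $N^{3/4},N^{5/6},\ldots$, up to logarithms.

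## 1. Introduction

A factor analysis of a large panel of time series begins with a decision about the number of factors. Some procedures base this decision on the contemporaneous covariance (Bai and Ng, 2002), and others on lagged autocovariances (Lam and Yao, 2012). Both work well for strong factors. We ask how weak a factor can be and still be found, and how much the lags contribute to finding it.

Consider the model
$$y_t=Ax_t+\epsilon_t,\qquad t=1,\ldots,n,\tag{1.1}$$
where $A$ is an unknown $p\times r$ matrix with orthonormal columns, $x_t$ is a latent process, and $\epsilon_t$ is white noise with unknown and unequal variances. Write $\Sigma_x(k)=\operatorname{Cov}(x_{t+k},x_t)$, let $\lambda_1\ge\cdots\ge\lambda_r$ be the eigenvalues of $\Sigma_x(0)$, and let $\widehat\Sigma_y(k)$ be the sample autocovariances of $y_t$.

Zhao and Chen (2026) estimate the loading space by applying HeteroPCA (Zhang, Cai and Wu, 2022) to $\widehat\Sigma_y(0)+\sum_{k=1}^{k_0}\widehat\Sigma_y(k)\widehat\Sigma_y(k)^\top$. They show that the contemporaneous term can improve the error bound of the lagged-only estimator. They leave open whether lags improve on the contemporaneous covariance. Their high-dimensional theory also takes $r$ as known and gives all factors the same strength.

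The usual limit for finding the $j$th factor is $\lambda_j\asymp\sqrt{p/n}$, which corresponds to the sample size
$$N_j=p/\lambda_j^2 .$$
For $p\asymp n$, no sample eigenvalue separates from the noise below this transition (Baik, Ben Arous and Péché, 2005; Onatski, 2012). With independent Gaussian observations, no eigenvalue-based test is consistent there (Onatski, Moreira and Hallin, 2013). The lag-one autocovariance matrix has a transition of the same order (Li, Wang and Yao, 2017). Qiao, Wang, Yao and Zhang (2025) regress the panel on lagged principal components and allow two levels of strength. Their theory takes the two groups of factors to be uncorrelated and requires $n=O(p)$ and $\lambda_r\gg p/n$.

In this paper, we show that $N_j$ is not the limit for time series in general, and we identify the quantity that replaces it. A weak factor can always be made orthogonal to a strong one at lag zero, but usually not at every lag. Leads and lags of the strong factor then act as instruments for the weak one. A factor found in this way can act as a poorer instrument for a third factor, and so on. Equation (2.2) below accounts for all of these effects together.

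The idea that leads and lags of strong factors reveal weak ones is due to Gersing, Barigozzi, Rust and Deistler (2026). They prove representation and consistency results for weak factors lying in the space generated by pervasive shocks. Correlated signals are also known to lower the threshold in two-view spiked models (Keup and Zdeborová, 2024; Li, 2025; Du, Hu and Lepsveridze, 2026). In those models the strengths are fixed and the null hypothesis contains no signal. Here the strengths may differ by powers of $p$, and the null hypothesis itself contains factors that are only partly recoverable. Equation (2.2) has the form of the state evolution equations of that literature; see Lesieur, Krzakala and Zdeborová (2017). We know of no earlier matching upper and lower bounds for the number of factors under general dynamics.

Under the conditions of Section 2, we make three contributions. First, we construct an adaptive estimator that reaches the sample size defined by (2.2), up to a logarithmic factor. Second, we prove that no estimator improves on this sample size by more than a logarithmic factor. This bound holds separately for every admissible factor process, and is minimax over the loadings and the noise. Third, we solve the equation in several cases. Lags do not change the order of the critical sample size when the strengths are comparable, but they can reduce it to its square root when the strengths differ.

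Section 2 presents the model, the estimator and the critical sample size. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Notation and Preliminaries

For a matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\mathcal M(M)$ for its spectral norm, Frobenius norm and column space. If $M$ is symmetric, $\lambda_j(M)$ is its $j$th largest eigenvalue. The positive semidefinite order is $\preceq$, and $e_i$ is the $i$th coordinate vector. A *random $R$-subspace* is a uniformly distributed subspace of dimension $R$, drawn with fresh randomness.

The number $r$ and a constant $C_0\ge2r$ are fixed as $p\to\infty$. Everything else in the model may vary with $p$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $C_0$. We abbreviate
$$G=\Sigma_x(0),\qquad f_t=G^{-1/2}x_t,\qquad \rho(k)=\operatorname{Cov}(f_{t+k},f_t).$$
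All series have mean zero, and $\widehat\Sigma_y(0)=n^{-1}\sum_ty_ty_t^\top$.

### 2.2 Models and Estimation Approach

**Condition 1.** The variables $\epsilon_{it}$ are mutually independent, independent of the factor process, and centered. Their variances are $\sigma_i^2\in(0,1]$, and their sub-Gaussian norms are at most $C_0\sigma_i$.

**Condition 2.** $A^\top A=I_r$ and $\max_i\|e_i^\top A\|^2\le C_0/p$.

**Condition 3.** The process $x_t$ is centered, stationary and Gaussian, with $0<\lambda_r\le\lambda_1\le C_0p$. For all $k$ and $\omega$,
$$\|\rho(k)\|\le C_0e^{-|k|/C_0},\qquad \sum_{k\in\mathbb Z}\rho(k)e^{-\mathrm ik\omega}\succeq C_0^{-1}I_r .$$

**Condition 4.** $p^{1/C_0}\le n\le p^{C_0}$.

The bound $\sigma_i\le1$ only fixes the units, since our estimator is unchanged when all the data are multiplied by a constant. The ratio $\lambda_1/\lambda_r$ is unrestricted, and some or all of the factors may be white noise.

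The estimator alternates between two regressions. Rough loadings for one half of the series give rough factor paths. Leads and lags of these paths then give loadings for the other half. Each round uses a new block of time.

---

**Algorithm 1** Cross-fitted lead–lag iteration

1. **Input:** $y_1,\ldots,y_n$ and positive integers $L,k_0,R$.
2. Assign each series to $S_0$ or $S_1$ by a fair coin. Cut the sample into $L$ consecutive blocks of length $\lfloor n/L\rfloor$. The *core* of a block omits its first and last $k_0$ times and has length $n_0=\lfloor n/L\rfloor-2k_0$. Set $U_0=0$.
3. **For** $\ell=1,\ldots,L$, let $S=S_{\ell\bmod2}$ and let $S'$ be the other half. Let $Y_S(k)$ have columns $y_{t-k}$ restricted to $S$, for $t$ in the core of block $\ell$.
   - Let $V$ be an orthonormal basis of the sum of $\mathcal M(U_{\ell-1})$ and a random $R$-subspace of $\mathbb R^S$.
   - Let $\mathcal Z$ be the sum of the spaces $\mathcal M(Y_S(k)^\top V)$, $|k|\le k_0$, and a random $R$-subspace of $\mathbb R^{n_0}$.
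   - Let $W_\ell$ be an orthonormal basis of a random $R$-subspace of $\mathcal Z$, and set $U_\ell=Y_{S'}(0)W_\ell$.
4. **Output:** with $\hat s^2=\sum_i\{\widehat\Sigma_y(0)_{ii}\}^2$,
$$\hat r=\#\{j\le R:\ \lambda_j(U_L^\top U_L)-\lambda_R(U_L^\top U_L)>R^2\hat s\}.$$

---

Unless stated otherwise, we use
$$L=\lceil2\log_2(np)\rceil,\qquad k_0=\lceil\log^2p\rceil,\qquad R=\lceil\log p\rceil.\tag{2.1}$$

No diagonal imputation is needed. The instruments are independent of the noise in the responses, so the noise contributes a multiple of the identity to the mean of $U_L^\top U_L$, whatever the $\sigma_i$. Taking differences of eigenvalues removes this term. Fortin, Gagliardini and Scaillet (2022) use such differences for short panels.

### 2.3 The Critical Sample Size

For a positive definite $r\times r$ matrix $T$, put
$$\Omega(T)=\{pT^{-1}+I_r+\Sigma_x(0)\}^{-1},\qquad \Psi(T)=\sum_{k\in\mathbb Z}\Sigma_x(k)\,\Omega(T)\,\Sigma_x(k)^\top .$$
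By Lemma 1, for each $\nu>0$ the equation
$$T=I_r+\nu\,\Psi(T)\tag{2.2}$$
has a unique positive definite solution $T(\nu)$, which increases with $\nu$.

**Definition 2.1.** For $1\le j\le r$, the $j$th *critical sample size* is
$$n_j^*=\inf\{\nu>0:\ \lambda_j(T(\nu))\ge\sqrt p\}.$$

Informally, $T$ is the signal energy with which the loadings are seen against unit noise in each series. Such knowledge reveals $x_t$ with error covariance about $pT^{-1}+I_r$. Regressing $\nu$ observations on all leads and lags of this proxy returns the energy $\nu\Psi(T)$. A vector in $\mathbb R^p$ becomes detectable when its energy exceeds $\sqrt p$.

The numbers $n_j^*$ are invariant under rotations of the factors. In the statements below we therefore take $G=\operatorname{diag}(\lambda_1,\ldots,\lambda_r)$.

## 3. Theory

We begin with the guarantee for the estimator. All limits are uniform over the models satisfying the stated conditions.

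**Theorem 1.** *Let $\hat r$ be the output of Algorithm 1 with the tuning (2.1).*

*(i) Under Conditions 1 and 4, for arbitrary loadings and an arbitrary $r$-dimensional factor process, $\Pr(\hat r>r)\to0$.*

*(ii) Under Conditions 1–4, if $n\ge n_j^*\log^8p$, then $\Pr(\hat r\ge j)\to1$. In particular, $\Pr(\hat r=r)\to1$ if $n\ge n_r^*\log^8p$.*

For the converse, fix a factor process satisfying Condition 3. Let $\mathcal P$ be the class of models with this factor process that satisfy Conditions 1 and 2. Let $\mathcal P_{j-1}$ be the class of models with $j-1$ factors that satisfy Conditions 1–3; for $j=1$ these are the pure noise models. For a possibly randomized estimator $\tilde r$, define
$$\mathcal R_j(\tilde r)=\sup_{\mathcal P_{j-1}}\Pr(\tilde r\ge j)+\sup_{\mathcal P}\Pr(\tilde r<j).$$
An estimator that ignores the data has $\mathcal R_j=1$. Theorem 1 gives $\mathcal R_j(\hat r)\to0$ when $n\ge n_j^*\log^8p$.

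**Theorem 2.** *Under Conditions 3 and 4, every estimator $\tilde r$, even one designed with knowledge of the law of the factors, satisfies*
$$\mathcal R_j(\tilde r)\ge1-C\left(\frac{n\log p}{n_j^*}\right)^{1/2}.$$

Thus $n_j^*$ is the sample size needed to find $j$ factors, up to logarithms, and it is attained in polynomial time. The next theorem gives the benchmark for contemporaneous methods, including PCA and HeteroPCA applied to $\widehat\Sigma_y(0)$. It adapts the standard second moment argument for spiked models.

**Theorem 3.** *Under Conditions 3 and 4, if $n=o(N_j)$, then $\mathcal R_j(\tilde r)\ge1-o(1)$ for every estimator that depends on the data only through $\widehat\Sigma_y(0)$.*

Lags are most useful when the leading factor is linked to every direction of the factor space.

**Condition 5.** The matrix $K=\sum_{k\in\mathbb Z}\rho(k)e_1e_1^\top\rho(k)^\top$ satisfies $K\succeq C_0^{-1}I_r$.

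This is the generic situation in the following sense. Let $f_t=\Phi f_{t-1}+u_t$, with a fixed matrix $\Phi$, $\|\Phi\|<1$, and independent $u_t\sim N(0,I_r-\Phi\Phi^\top)$. Then $\rho(k)=\Phi^k$ for $k\ge0$, and the bounds on $\rho$ in Condition 3 hold for some $C_0$. Condition 5 also holds for some $C_0$ if $\det(e_1,\Phi e_1,\ldots,\Phi^{r-1}e_1)\ne0$. This determinant is a nonzero polynomial in $\Phi$, so it vanishes only on a Lebesgue null set.

If the leading factor is also pervasive, a single round suffices and no logarithms are lost.

**Theorem 4.** *Assume Conditions 1–5 and $\lambda_1\ge p/C_0$.*

*(i) Run Algorithm 1 with $L=1$ and $k_0=R$, where $R\le\log p$ tends to infinity arbitrarily slowly. Then Theorem 1(i) remains valid, and $\Pr(\hat r=r)\to1$ if $n\ge R^5N_r^{1/2}$.*

*(ii) If $n=o(N_r^{1/2})$, then $\mathcal R_r(\tilde r)\ge1-o(1)$ for every estimator.*

In terms of strength, the boundary is $\lambda_r\asymp\sqrt p/n$. This is smaller by a factor $\sqrt n$ than the boundary $\sqrt{p/n}$ of Theorem 3. The proof of (ii) remains valid if all the factor paths are revealed to the statistician. In this case, therefore, counting latent factors takes the same order of data as testing the relevance of observed ones.

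Finally, we evaluate $n_j^*$ in several cases.

**Corollary 5.** *Assume Condition 3 and $\lambda_1\ge1$.*

*(a) For all dynamics, $\max\{N_1,N_j^{1/2}\}\lesssim n_j^*\lesssim\max\{N_j,N_j^{1/2}\}$.*

*(b) Under Condition 5, $n_j^*\asymp\max\{N_1,N_j^{1/2}\}$.*

*(c) Let $r=2$, $\lambda_2\le\sqrt p$ and $\varrho^2=\sum_k\rho_{21}(k)^2$. Then, with $1/0=\infty$,*
$$n_2^*\asymp\min\big\{N_2,\ \max\{N_1,\ N_2^{1/2}/\varrho^2\}\big\}.$$

*(d) Let $\lambda_1=p$ and $\lambda_2=\cdots=\lambda_r=\lambda\ge1$, with $N=p/\lambda^2\to\infty$. Let $\rho(1)$ have entries $1/4$ on the first subdiagonal and zeros elsewhere, and let $\rho(k)=0$ for $k\ge2$. Then*
$$n_j^*\asymp N^{\,1-1/(2j-2)},\qquad j=2,\ldots,r.$$

By (a), the dynamics do not affect the order of $n_j^*$ when the strengths are comparable, as they are in Zhao and Chen (2026). By (c), a pervasive factor helps as soon as $\varrho\gg N_2^{-1/4}$, so even vanishing cross-correlations matter. In (d), each factor leads the next by one period. Factors of identical strength then require $N^{1/2},N^{3/4},N^{5/6},\ldots$ observations, according to their distance from the pervasive factor.

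## 4. Discussion

Under Conditions 1–4, one $r\times r$ equation determines, up to logarithms, how many factors can be found in a panel of a given size. It also shows that any polynomial gain from lags comes from dependence between factors of different strengths.

The results have several limitations. They concern the number of factors, and do not assert that the loadings of every counted factor can be estimated. They require noise that is independent across series and over time and independent of the factors, which is stronger than the white noise assumption of Lam and Yao (2012). The lower bounds use equal noise variances, so particular variance profiles may be easier. The tuning (2.1) was chosen for the proofs, and we have not studied finite-sample performance. Removing the logarithms from Theorems 1 and 2, and allowing past noise to affect future factors, are open problems.

---

# Supplementary Material

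## S1. Proofs and Referenced Results

Throughout, $p$ is sufficiently large, and "with high probability" means with probability tending to one. Results A–C are stated in Section S1.5.

### S1.1 Proof of Theorem 1

Let $X_\ell$ be the $r\times n_0$ matrix of factors on the core of block $\ell$. Set $B_\ell=X_\ell W_\ell$ and $B_0=0$.

**Part (i).** In the last round,
$$U:=U_L=A_{S'}B_L+EW_L,$$
where $A_{S'}$ contains the rows of $A$ in $S'$. Given the split, the noise matrix $E$ is independent of $(B_L,W_L)$. Let $P$ be the projection onto $\mathcal M(A_{S'})$. Then
$$U^\top U=U^\top PU+W_L^\top E^\top(I-P)EW_L .$$

Put $s^2=\sum_i\sigma_i^4$, $\Sigma=\operatorname{diag}(\sigma_i^2:i\in S')$ and $M=\Sigma^{1/2}(I-P)\Sigma^{1/2}$. Since $0\preceq M\preceq\Sigma$, we have $\|M\|\le\|M\|_F\le s$. Condition on the split and on $W_L$. For each unit vector $w$, the vector $\Sigma^{-1/2}EW_Lw$ has independent sub-Gaussian coordinates of unit variance. Result A and a $1/4$-net of at most $9^R$ unit vectors give
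$$\|W_L^\top E^\top(I-P)EW_L-(\operatorname{tr}M)I_R\|\le CRs$$
with probability at least $1-2e^{-R}$. As $U^\top PU$ has rank at most $r<R$, Weyl's inequality yields
$$\big|\lambda_j(U^\top U)-\lambda_R(U^\top U)-\lambda_j(U^\top PU)\big|\le CRs\qquad(j\le R).\tag{S1}$$

Given the factors, $\sum_ty_{it}^2$ is at least the squared norm of the noise path after projecting out the path of the common component. By Result A, this exceeds $n\sigma_i^2/2$ for all $i$ with probability at least $1-2pe^{-cn}$. Hence $\hat s\ge s/2$. Since $R\to\infty$, (S1) shows that no index $j>r$ is counted. This proves (i).

**Part (ii).** With high probability, for every $i$,
$$\widehat\Sigma_y(0)_{ii}\le2\|e_i^\top A\|^2\lambda_1\,n^{-1}\sum_t\|f_t\|^2+2n^{-1}\sum_t\epsilon_{it}^2\le C,$$
so $\hat s\le C\sqrt p$. Also $A_{S'}^\top A_{S'}\succeq I/4$ by (S4) below, and $\|PEW_L\|\le C\sqrt R$ by Result B. Therefore
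$$\lambda_j(U^\top PU)^{1/2}\ge\tfrac12\lambda_j(B_LB_L^\top)^{1/2}-C\sqrt R .$$
Together with (S1), this shows that, with high probability,
$$\lambda_j(B_LB_L^\top)\ge CR^2\sqrt p\quad\Longrightarrow\quad\hat r\ge j.\tag{S2}$$

Let $\Psi_{k_0}$ denote $\Psi$ with the sum restricted to $|k|\le k_0$. Since $\Omega(T)\preceq G^{-1}$, Conditions 3 and 4 give
$$\Psi(T)-\Psi_{k_0}(T)\preceq\sum_{|k|>k_0}\|\rho(k)\|^2\,G\preceq G/n .$$
Put $T_\ell=I+B_\ell B_\ell^\top$. Lemma 2 now shows that, with high probability,
$$B_\ell B_\ell^\top\succeq\nu_0\Psi(T_{\ell-1})\quad(1\le\ell\le L),\qquad\nu_0=cn/\log^5p .$$

Let $\nu=2n_j^*$ and $T=T(\nu)$. Then $\lambda_j(T)\ge\sqrt p$ and $\nu_0/\nu\ge c\log^3p\ge2$. By Lemma 1, $\|T\|\le Cnp\le2^{L-1}$, so $T_0\succeq2^{1-L}T$. If $T_{\ell-1}\succeq\theta T$ with $\theta\le1$, the same lemma gives
$$T_\ell\succeq I+2\theta\nu\Psi(T)\succeq\min\{1,2\theta\}\,T .$$
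Hence $T_{L-1}\succeq T$, and so $B_LB_L^\top\succeq(\nu_0/\nu)(T-I)$. The $j$th eigenvalue of this matrix is at least $c\sqrt p\log^3p$, and (S2) applies. ∎

**Lemma 1.** *Under Condition 3, $\Psi$ is increasing and satisfies*
$$\Psi(T)\preceq CG,\qquad\|\Psi(T)\|\le C\|T\|/N_1.\tag{S3}$$
*Moreover, $\Psi(\theta T)\preceq\theta\Psi(T)$ for $\theta\ge1$, and the reverse holds for $0<\theta\le1$. Equation (2.2) has a unique positive definite solution $T(\nu)$, and every positive definite $T'$ with $T'\preceq I+\nu\Psi(T')$ satisfies $T'\preceq T(\nu)$. The solution increases with $\nu$, and $0<n_j^*<\infty$.*

*Proof.* Inversion reverses the order, so $\Omega$ and $\Psi$ are increasing. The bounds (S3) follow from $\Omega(T)\preceq G^{-1}$, $\Omega(T)\preceq T/p$ and $\sum_k\|\rho(k)\|^2\le C$. The scaling property follows from $\Omega(\theta T)=\theta\{pT^{-1}+\theta(I+G)\}^{-1}$.

The iterates of $T\mapsto I+\nu\Psi(T)$ started at $I$ increase and are bounded, so they converge to a solution $T$. Given $T'$ as in the statement, let $\theta$ be minimal with $T'\preceq\theta T$. If $\theta>1$, then
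$$T'\preceq I+\theta\nu\Psi(T)=\theta T-(\theta-1)I,$$
which contradicts minimality. Thus $T'\preceq T$. This also proves uniqueness and monotonicity in $\nu$. Finally, $\nu\Psi(I)\preceq T(\nu)\preceq I+C\nu G$ and $\Psi(I)$ is positive definite, so $0<n_j^*<\infty$. ∎

**Lemma 2.** *Assume Conditions 1–4, and use the tuning of Theorem 1 or of Theorem 4. With high probability, for all $\ell\le L$,*
$$B_\ell B_\ell^\top\succeq ck_0^{-2}\big\{n_0\Psi_{k_0}(I+B_{\ell-1}B_{\ell-1}^\top)+G\big\}.$$

*Proof.* We use $O(Lk_0)$ events, each failing with probability at most $Ce^{-cR}$. Their total failure probability tends to zero under either tuning. We also use two elementary facts:

- If $\Pi$ projects onto a space containing $\mathcal M(M)$, then $\|M\|^2\Pi\succeq MM^\top$.
- $(M+\Delta)(M+\Delta)^\top\succeq\frac12MM^\top-\|\Delta\|^2I$.

Condition 2 gives $\sum_iA_{ia}^2A_{ib}^2\le C_0/p$. By Hoeffding's inequality, both halves satisfy $|S|\ge p/3$ and
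$$\|A_S^\top A_S-I/2\|\le C\sqrt{R/p}.\tag{S4}$$
Fix $\ell$, and let $F_k$ have columns $f_{t-k}$ for $t$ in the core of block $\ell$. The stacked vector $(f_t)_{t\le n}$ is Gaussian, with covariance of norm at most $\sum_k\|\rho(k)\|\le C$. Applying Result A to each entry gives, for $|k|\le k_0$,
$$\|F_0F_k^\top-n_0\rho(k)\|+\|F_kF_k^\top-n_0I\|\le C\sqrt{n_0R}.\tag{S5}$$
From now on we condition on the split and on the entire factor path.

*Step 1: the loading directions.* Put $Q=A_S^\top VV^\top A_S$ and $B=B_{\ell-1}$. Lemma 3, applied to the random subspace contained in $\mathcal M(V)$, gives $Q\succeq c(R/p)I$.

For $\ell\ge2$ we have $U_{\ell-1}=A_SB+Z$, where $Z$ is a noise matrix multiplied by the independent matrix $W_{\ell-1}$. Result B gives $\|Z\|\le C\sqrt p$ and $\|A_S^\top Z\|\le C\sqrt R$. For $\ell=1$ these statements hold with $B=0$ and $Z=0$.

Let $D=pI_R+B^\top B$ and $M=U_{\ell-1}D^{-1/2}$. Then $\|M\|\le C$. By (S4) and $\|BD^{-1/2}\|\le1$,
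$$A_S^\top M=\tfrac12BD^{-1/2}+\Delta,\qquad\|\Delta\|\le C\sqrt{R/p}.$$
The two elementary facts give $Q\succeq cBD^{-1}B^\top-C(R/p)I$. A suitable convex combination of the two lower bounds on $Q$ yields
$$Q\succeq c\{BB^\top(pI+BB^\top)^{-1}+I/p\}\succeq c\{p(I+BB^\top)^{-1}+I\}^{-1}.$$
The last step is the inequality $b/(p+b)+1/p\ge(1+b)/(p+1+b)$ for each eigenvalue $b$ of $BB^\top$. Consequently,
$$(Q^{-1}+G)^{-1}\succeq c\,\Omega(I+BB^\top).\tag{S6}$$

*Step 2: the instruments.* Let $\Pi$ project onto $\mathcal Z$. Lemma 3 and (S5) give $F_0\Pi F_0^\top\succeq cRI$.

Put $J=V^\top A_SG^{1/2}$ and $D'=I+JJ^\top$. With $E_S(k)$ denoting the noise in $Y_S(k)$, define
$$M_k=Y_S(k)^\top VD'^{-1/2}=F_k^\top J^\top D'^{-1/2}+E_S(k)^\top VD'^{-1/2}.$$
Its columns lie in $\mathcal Z$, and $\|J^\top D'^{-1/2}\|\le1$. The matrix $V$ has at most $2R$ columns and is independent of the noise in block $\ell$. Result B and (S5) therefore give $\|M_k\|\le C\sqrt{n_0}$ and
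$$F_0M_k=n_0\rho(k)J^\top D'^{-1/2}+\Delta_k,\qquad\|\Delta_k\|\le C\sqrt{n_0R}.$$
Thus $F_0\Pi F_0^\top\succeq cn_0\rho(k)J^\top D'^{-1}J\rho(k)^\top-CRI$. Since $J^\top J=G^{1/2}QG^{1/2}$, we have
$$J^\top D'^{-1}J=G^{1/2}(Q^{-1}+G)^{-1}G^{1/2}.$$
Combine the two lower bounds on $F_0\Pi F_0^\top$ as in Step 1, average over $k$, and multiply on both sides by $G^{1/2}$. This gives
$$X_\ell\Pi X_\ell^\top\succeq\frac c{k_0}\Big\{n_0\sum_{|k|\le k_0}\Sigma_x(k)(Q^{-1}+G)^{-1}\Sigma_x(k)^\top+G\Big\}.$$

*Step 3: compression.* Since $R\le\dim\mathcal Z\le(4k_0+3)R$, Lemma 3 gives $B_\ell B_\ell^\top\succeq(c/k_0)X_\ell\Pi X_\ell^\top$. The claim now follows from (S6). ∎

**Lemma 3.** *Let $M$ be a fixed $r\times d$ matrix. Let $P$ project onto a random $R$-subspace of $\mathbb R^d$, where $16r\le R\le d$. Then $MPM^\top\succeq\{R/(36d)\}MM^\top$ with probability at least $1-Ce^{-cR}$.*

*Proof.* Realize the subspace as the column space of a $d\times R$ standard Gaussian matrix $\Xi$. Let $O$ be an orthonormal basis of the row space of $M$. By Result B, with the stated probability, $\|\Xi\|\le3\sqrt d$ and $O^\top\Xi\Xi^\top O\succeq(R/4)I$. Now use $P\succeq\Xi\Xi^\top/\|\Xi\|^2$ and $M=MOO^\top$. ∎

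### S1.2 Proof of Theorem 2

We place a prior on the loadings and bound the posterior means of the loadings and of the factors in terms of each other. Equation (2.2) makes the resulting recursion a contraction.

**Step 1: the prior.** Let $\nu=n_j^*/2$. Rotate the factors so that
$$T=T(\nu)=\operatorname{diag}(t_1,\ldots,t_r),\qquad t_1\ge\cdots\ge t_r\ge1 .$$
Then $t_a<\sqrt p$ for $a\ge j$. In these coordinates $G$ need not be diagonal.

Choose $r$ disjoint groups of $m=\lfloor p/r\rfloor$ series. Let column $a$ of $A$ vanish outside group $a$ and equal $b_a$ on it, where the $b_a$ are independent and uniform on $\{\pm m^{-1/2}\}^m$. Condition 2 holds because $1/m\le2r/p$. Take standard Gaussian noise.

Write $z_a\in\mathbb R^n$ for the path of factor $a$. Group $a$ then observes $b_az_a^\top+Z_a$, where $Z_a$ is a standard Gaussian matrix. For $w\in[0,1]$, let $P_w$ be the law of the data when the signals of the groups $a\ge j$ are multiplied by $w$. The law $P_1$ is a mixture over $\mathcal P$. The law $P_0$ is a mixture over $\mathcal P_{j-1}$, because a subvector of $x_t$ inherits Condition 3. Hence
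$$\mathcal R_j(\tilde r)\ge1-\operatorname{TV}(P_0,P_1).\tag{S7}$$

**Step 2: auxiliary experiments.** To observe an array *at precision $\tau$* means to observe it with independent $N(0,1/\tau)$ errors in its entries. Lowering a precision amounts to adding independent noise. By Jensen's inequality, it cannot increase the $L^1$ or $L^2$ norm of a posterior mean.

Let $H=2\lceil\log_2(C_0np)\rceil+2$, so that $H\le C\log p$. For $0\le\ell\le H$, the experiment $\mathcal E_\ell$ observes, for each $a$,

- $b_az_a^\top$ at precision $\tau_\ell=2+2\ell/H$,
- $b_a$ at precision $t_a$,
- $z_a$ at precision $\gamma_\ell=4(\ell+1)/m$.

Define
$$q_{a,\ell}=\mathbb E\|\mathbb E(b_a\mid\mathcal E_\ell)\|^2,\qquad u_{a,\ell}=\mathbb E\|\mathbb E(z_a\mid\mathcal E_\ell)\|^2 .$$

**Step 3: the loadings.** We claim that, for $\ell<H$,
$$q_{a,\ell}\le\min\{1,\ (t_a+4u_{a,\ell+1})/m\}.\tag{S8}$$
Let $\beta$ be the sign of one entry of $b_a$. By symmetry and Pinsker's inequality,
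$$q_{a,\ell}=\mathbb E\{\mathbb E(\beta\mid\mathcal E_\ell)^2\}\le2\operatorname{Inf}(\beta;\mathcal E_\ell),$$
where $\operatorname{Inf}$ denotes mutual information.

Only two observations involve $\beta$: one row $v$ of the noisy $b_az_a^\top$, and one entry $v'$ of the noisy $b_a$. The remaining observations $\mathcal O$ are independent of $\beta$. The mutual information is therefore at most the expected Kullback–Leibler divergence of the law of $(v,v')$ given $(\beta,\mathcal O)$ from the law of their errors alone. Given $(\beta,\mathcal O)$, the two are independent, and $\sqrt m\,\beta v$ is an observation of $z_a$ at precision $\tau_\ell/m$. Result C(a) gives
$$\operatorname{Inf}(\beta;\mathcal E_\ell)\le\frac{t_a}{2m}+\frac{\tau_\ell}{2m}\,\mathbb E\|\mathbb E(z_a\mid\mathcal O,\beta v)\|^2 .$$
By sufficiency, the two noisy copies of $z_a$ in $(\mathcal O,\beta v)$ are equivalent to one copy at precision $\gamma_\ell+\tau_\ell/m\le\gamma_{\ell+1}$. The last expectation is thus at most $u_{a,\ell+1}$. This proves (S8).

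**Step 4: the factors.** Let $\mathbf x=(x_1^\top,\ldots,x_n^\top)^\top$. Its covariance $\mathbf C$ has blocks $\Sigma_x(t-t')$, and Condition 3 gives $\mathbf C\succeq C_0^{-1}I_n\otimes G$. Fix $\ell<H$ and put
$$\xi=\mathbf C^{-1}\mathbb E(\mathbf x\mid\mathcal E_\ell),\qquad\mathbf J=\mathbb E\,\xi\xi^\top .$$
Conditioning reduces covariance, so
$$\mathbf J\preceq\mathbf C^{-1}\preceq C_0\,I_n\otimes G^{-1}.\tag{S9}$$

Take a direction $\mu\in\mathbb R^{nr}$, with components $\mu_a\in\mathbb R^n$ corresponding to the $z_a$. Gaussian integration by parts in $\mathbf x$ shows that $\mu^\top\xi$ is the posterior mean of the derivative of the log-likelihood in the direction $\mu$. That is,
$$\mu^\top\xi=\sum_a\mathbb E\big(\sqrt{\tau_\ell}\,b_a^\top Z_a\mu_a+\sqrt{\gamma_\ell}\,g_a^\top\mu_a\ \big|\ \mathcal E_\ell\big),$$
where $Z_a$ and $g_a$ are the standardized errors in the observations of $b_az_a^\top$ and $z_a$.

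Apply Lemma 4 to the first term, with $V=b_a\mu_a^\top$ and $\tau'=\tau_{\ell+1}$. Here $\tau_{\ell+1}/(\tau_{\ell+1}-\tau_\ell)\le2H$. Apply Jensen's inequality to the second term. We obtain
$$\mu^\top\mathbf J\mu\le2r\sum_a(8Hq_{a,\ell+1}+\gamma_\ell)\|\mu_a\|^2\le CH\sum_a(q_{a,\ell+1}+1/p)\|\mu_a\|^2.\tag{S10}$$

**Step 5: contraction.** Put $\theta_\ell=\max\{1,\max_au_{a,\ell}/t_a\}$, and let $\ell\le H-2$. By (S8) and $t_a\ge1$,
$$q_{a,\ell+1}+1/p\le C\theta_{\ell+2}\,(p/t_a+1)^{-1}.$$
Thus (S10) gives $\mathbf J\preceq CH\theta_{\ell+2}\,I_n\otimes(pT^{-1}+I)^{-1}$.

For positive definite $M_1,M_2$, the bounds $\mathbf J\preceq M_i^{-1}$ are equivalent to $\mathbf J^{1/2}M_i\mathbf J^{1/2}\preceq I$. Together they therefore imply $\mathbf J\preceq2(M_1+M_2)^{-1}$. Using (S9), we conclude that
$$\mathbf J\preceq CH\theta_{\ell+2}\,I_n\otimes\Omega(T).$$

The posterior mean of $\mathbf x$ has covariance $\mathbf C\mathbf J\mathbf C$. The sum of its $n$ diagonal blocks is at most
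$$CH\theta_{\ell+2}\sum_{t,t'=1}^n\Sigma_x(t-t')\Omega(T)\Sigma_x(t-t')^\top\preceq CH\theta_{\ell+2}\,n\Psi(T)\preceq\delta\theta_{\ell+2}\,T,$$
where $\delta=CHn/\nu$ and the last step uses (2.2). Reading off the diagonal entries gives
$$u_{a,\ell}\le\delta\theta_{\ell+2}\,t_a .$$

We may assume $\delta\le1/2$, since the theorem is otherwise trivial. Then $\theta_\ell\le\max\{1,\theta_{\ell+2}/2\}$. Also $\theta_H\le C_0np$, because $u_{a,H}\le n\lambda_1$. The choice of $H$ gives $\theta_2=1$. Hence
$$u_{a,0}\le\delta t_a,\qquad q_{a,0}\le q_{a,1}\le5t_a/m.\tag{S11}$$

**Step 6: the posterior mean of the product.** We use the device of reducing posterior correlations by side information; see Montanari (2008) and Eldan (2020). Fix $a\ge j$. For $0\le s\le t_a$, let $\mathcal F_s$ be $\mathcal E_0$ with the precision on $b_a$ lowered to $s$. By Result C(b),
$$\int_0^{t_a}\mathbb E\|\operatorname{Cov}(z_a,b_a\mid\mathcal F_s)\|_F^2\,ds\le u_{a,0}\le\delta t_a .$$
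So the integrand is at most $\delta$ for some $s$. Write the posterior mean of $b_az_a^\top$ as a product of means plus a covariance. The Cauchy–Schwarz inequality, (S11) and $t_a^2<p$ then give
$$\mathbb E\|\mathbb E(b_az_a^\top\mid\mathcal F_s)\|_F\le(q_{a,0}u_{a,0})^{1/2}+\delta^{1/2}\le C\delta^{1/2}.\tag{S12}$$
By Step 2, the same bound holds in any experiment that observes only the $r$ products, each at a precision of at most 2.

**Step 7: total variation.** Let $Y$ denote the data. The derivative in $w$ of the log-density of $P_w$ is $\sum_{a\ge j}\mathbb E_w(b_a^\top Z_az_a\mid Y)$. Hence
$$\operatorname{TV}(P_0,P_1)\le\frac12\sum_{a\ge j}\int_0^1\mathbb E_w\big|\mathbb E_w(b_a^\top Z_az_a\mid Y)\big|\,dw .$$
Apply Lemma 4 with $\kappa=1$, $\tau=1$, $\tau'=2$, $\Theta=wb_az_a^\top$ and $V=b_az_a^\top$. The resulting experiment observes each product at a precision of at most 2. By (S12), each integrand is at most $C\delta^{1/2}$. Since $\delta\le Cn\log p/n_j^*$, the theorem follows from (S7). ∎

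**Lemma 4.** *Let $Z$ be a standard Gaussian vector independent of $(\Theta,V,\mathcal O)$, where $\Theta$ and $V$ have the same dimension as $Z$ and $\mathbb E\|V\|^2<\infty$. Let $\mathcal G_\tau=(\Theta+Z/\sqrt\tau,\mathcal O)$. For $0<\tau<\tau'$ and $\kappa\in\{1,2\}$,*
$$\mathbb E\big|\mathbb E(V^\top Z\mid\mathcal G_\tau)\big|^\kappa\le\Big(\frac{\tau'}{\tau'-\tau}\Big)^{\kappa/2}\,\mathbb E\|\mathbb E(V\mid\mathcal G_{\tau'})\|^\kappa .$$

*Proof.* Put $\alpha=1-\tau/\tau'$. Write $Z/\sqrt\tau=Z'+Z''$, where $Z'$ and $Z''$ are independent centered Gaussian vectors with covariances $I/\tau'$ and $\alpha I/\tau$, independent of $(\Theta,V,\mathcal O)$. Since $\mathbb E(Z''\mid Z,\Theta,V,\mathcal O)=\alpha Z/\sqrt\tau$,
$$\mathbb E(V^\top Z\mid\mathcal G_\tau)=\frac{\sqrt\tau}{\alpha}\,\mathbb E(V^\top Z''\mid\mathcal G_\tau).$$
The observation $\mathcal G_\tau$ is a function of $(\Theta+Z',\mathcal O,Z'')$, and $Z''$ is independent of $(V,\Theta+Z',\mathcal O)$. On the right we may therefore replace $V$ by $V'=\mathbb E(V\mid\Theta+Z',\mathcal O)$, which has the law of $\mathbb E(V\mid\mathcal G_{\tau'})$. Given $V'$, the variable $V'^\top Z''$ is $N(0,\alpha\|V'\|^2/\tau)$. Jensen's inequality completes the proof. ∎

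### S1.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Use the prior of Section S1.2, now in coordinates where $G$ is diagonal. Let $Y$ be the $p\times n$ data matrix and $O$ an independent Haar orthogonal $n\times n$ matrix. Then $\widehat\Sigma_y(0)$ is a function of $YO$, and the noise in $YO$ is standard Gaussian and independent of $O$.

Let $P^{(a)}$ be the law of $YO$ when only groups $1,\ldots,a$ carry a signal. It suffices to show that $\operatorname{TV}(P^{(a)},P^{(a-1)})\to0$ for each $a\ge j$.

Condition on the factor paths and on $b_i$ and $O^\top z_i$ for $i<a$. The two conditional laws differ only in group $a$. There $O^\top z_a=\bar z+\varsigma u$, where $\bar z$ and $\varsigma$ are fixed, and $u$ is uniform on the unit sphere of a space of dimension $d=n-a+1$ orthogonal to $\bar z$. The norm of $\bar z$ is that of the projection of $z_a$ onto the span of $z_1,\ldots,z_{a-1}$. Since $\sum_tf_tf_t^\top=nI+O_p(\sqrt n)$, we have
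$$\|\bar z\|^2=O_p(\lambda_a),\qquad\varsigma^2=O_p(n\lambda_a).$$

Let $(b',u')$ be an independent copy of $(b_a,u)$. The conditional $\chi^2$ divergence from pure noise satisfies
$$1+\chi^2=\mathbb E\exp\{(b_a^\top b')(\|\bar z\|^2+\varsigma^2u^\top u')\}\le\mathbb E\exp\Big\{\frac{\|\bar z\|^4+\varsigma^4(u^\top u')^2}{m}\Big\},$$
because $\mathbb E\exp(s\,b_a^\top b')\le\exp\{s^2/(2m)\}$. The even moments of $u^\top u'$ are at most those of $N(0,1/d)$. Whenever $2\varsigma^4<md$, the right side is therefore at most
$$e^{\|\bar z\|^4/m}\{1-2\varsigma^4/(md)\}^{-1/2}.$$
This tends to one in probability, since $n\lambda_a^2/p\to0$. The conditional total variation distance thus tends to zero in probability, and hence in mean. ∎

*Proof of Theorem 4.* The proofs of Theorem 1(i) and of (S2) apply unchanged to the present tuning. We have $\Omega(I)\succeq e_1e_1^\top/(p+1+\lambda_1)$. As $k_0\to\infty$ and $\lambda_1\ge p/C_0$, Conditions 3 and 5 give
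$$\Psi_{k_0}(I)\succeq\frac{\lambda_1}{p+1+\lambda_1}\,G^{1/2}\sum_{|k|\le k_0}\rho(k)e_1e_1^\top\rho(k)^\top G^{1/2}\succeq cG .$$
By Lemma 2, $\lambda_r(B_1B_1^\top)\ge cn\lambda_r/R^2\ge cR^3\sqrt p$ with high probability. Part (i) follows from (S2).

For (ii), use the prior from the proof of Theorem 3 and compare the laws of $Y$ with and without the signal in group $r$. Given the factor paths and $b_1,\ldots,b_{r-1}$,
$$1+\chi^2=\mathbb E\exp\{(b_r^\top b')\|z_r\|^2\}\le\exp\{\|z_r\|^4/(2m)\}.$$
This tends to one in probability, because $\|z_r\|^2=O_p(n\lambda_r)=o_p(\sqrt p)$. ∎

### S1.4 Proof of Corollary 5

**(a)** By (S3), $\|T(\nu)\|\le2$ when $\nu\le cN_1$, and $\lambda_j(T(\nu))\le1+C\nu\lambda_j$ for all $\nu$. This gives the lower bound.

For the upper bound, let $T^\circ$ be diagonal, with $a$th entry $\nu\lambda_a^2/\{2(1+\lambda_a)\}$ if $\nu\ge2N_a$, and 1 otherwise. In the first case $p/T^\circ_{aa}\le1+\lambda_a$, so
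$$\Omega(T^\circ)_{aa}\ge1/\{2(1+\lambda_a)\}.$$
The term $k=0$ of $\Psi$ alone shows that $T^\circ\preceq I+\nu\Psi(T^\circ)$. Hence $T(\nu)\succeq T^\circ$ by Lemma 1. The first $j$ entries of $T^\circ$ are at least $\sqrt p$ when $\nu\ge2N_j+2N_j^{1/2}$.

**(b)** If $\nu\ge2N_1$, then $\Omega(T(\nu))\succeq\Omega(T^\circ)\succeq e_1e_1^\top/(4\lambda_1)$, since $\lambda_1\ge1$. Substitution into (2.2) gives
$$T(\nu)\succeq\tfrac14\,\nu\,G^{1/2}KG^{1/2}.\tag{S13}$$
Under Condition 5 this implies $\lambda_j(T(\nu))\ge c\nu\lambda_j$, which matches the lower bound in (a).

**(c)** For $v\in\mathbb R^2$, we have $v^\top Kv=\sum_k\{v_1\rho_{11}(k)+v_2\rho_{21}(k)\}^2$. This is at least $v_1^2$, and also at least $\varrho^2v_2^2/2-Cv_1^2$. Hence $K\succeq c\varrho^2I$, and the upper bound follows from (S13) and (a).

For the lower bound, write $T=T(\nu)$. A positive definite $2\times2$ matrix is at most twice its diagonal, so $\Omega(T)\preceq2\operatorname{diag}(1/\lambda_1,T_{22}/p)$. Therefore
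$$T_{22}\le1+2\nu\lambda_2\varrho^2+C(\nu/N_2)T_{22}.$$
For $\nu\le cN_2$ this gives $\lambda_2(T)\le T_{22}\le2+4\nu\lambda_2\varrho^2$. Thus $n_2^*\gtrsim\min\{N_2,N_2^{1/2}/\varrho^2\}$. Combining this with $n_2^*\gtrsim N_1$ and $N_1\le N_2$ proves (c).

**(d)** Here $\Psi$ preserves diagonal matrices, so $T(\nu)=\operatorname{diag}(t_1,\ldots,t_r)$. Put $w_a=(p/t_a+1+\lambda_a)^{-1}$. Omitting terms whose index is out of range, (2.2) reads
$$t_a=1+\nu\lambda_a\{\lambda_aw_a+(\lambda_{a-1}w_{a-1}+\lambda_{a+1}w_{a+1})/16\}.$$
Since $\lambda_1=p$ and $t_1\ge1$, we have $1/3\le\lambda_1w_1\le1$. Suppose that $\theta=\nu/N\le1/6$.

As $w_a\le t_a/p$, the vector $\mathbf t=(t_2,\ldots,t_r)^\top$ satisfies, entrywise,
$$\mathbf t\le\mathbf 1+\nu\lambda e_1+\theta M\mathbf t,$$
where $M$ has ones on its three central diagonals and zeros elsewhere. Iterating this inequality gives $t_a\le2+C\nu\lambda\theta^{a-2}$ for $a\ge2$.

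Conversely, $t_1$ and $t_2$ are at least $\nu\lambda/48$. Suppose that $a\ge2$ and $t_a\ge s$ for some $0<s\le\nu\lambda$. Then $p/s\ge\lambda/\theta\ge1+\lambda$, so $w_a\ge s/(2p)$ and $t_{a+1}\ge\theta s/32$. Hence, for $j\ge2$,
$$c\,\nu\lambda\theta^{j-2}\le\lambda_j(T(\nu))\le2+C\nu\lambda\theta^{j-2}.$$
Finally, $\nu\lambda\theta^{j-2}=\sqrt p\,\nu^{j-1}/N^{j-3/2}$. The level $\sqrt p$ is therefore crossed at $\nu\asymp N^{1-1/(2j-2)}$, where indeed $\theta\to0$. ∎

### S1.5 Referenced Theorems and Lemmas

**Result A** (Hanson–Wright inequality; Rudelson and Vershynin, 2013, Theorem 1.1). Let $\xi$ have independent centered coordinates with sub-Gaussian norms at most $C$. For a fixed matrix $M$ and $u>0$,
$$\Pr\big(|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|>u\big)\le2\exp\big[-c\min\{u^2/\|M\|_F^2,\ u/\|M\|\}\big].$$

**Result B** (norms of random matrices). Let $E$ have independent centered entries with sub-Gaussian norms at most $C_0$, and let $M_1,M_2$ be fixed. With probability at least $1-2e^{-u^2}$,
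$$\|M_1EM_2\|\le C\|M_1\|\|M_2\|\big(\sqrt{\operatorname{rank}M_1}+\sqrt{\operatorname{rank}M_2}+u\big).$$
This is the net bound of Vershynin (2018, Theorem 4.4.5), with the nets taken in the row space of $M_1$ and the column space of $M_2$.

For a $d_1\times d_2$ standard Gaussian matrix with $d_1\ge d_2$, all singular values lie within $\sqrt{d_2}+u$ of $\sqrt{d_1}$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**Result C** (Gaussian channel identities). Let $\Theta$ and $V$ be random vectors with all moments finite, and let $\mathcal O$ be an additional observation. Let $\mathsf B_s$ be a standard Brownian motion independent of $(\Theta,V,\mathcal O)$. Put $\mathcal F_s=(s\Theta+\mathsf B_s,\mathcal O)$, so that $\Theta$ is observed at precision $s$. Write $\mathcal L$ for the law of a random variable.

(a) By Guo, Shamai and Verdú (2005),
$$\mathbb E\operatorname{KL}\{\mathcal L(s\Theta+\mathsf B_s\mid\mathcal O)\,\|\,\mathcal L(\mathsf B_s)\}=\frac12\int_0^s\mathbb E\|\mathbb E(\Theta\mid\mathcal F_v)\|^2\,dv\le\frac s2\,\mathbb E\|\mathbb E(\Theta\mid\mathcal F_s)\|^2 .$$

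(b) By the filtering equation of Fujisaki, Kallianpur and Kunita (1972) and the Itô isometry,
$$\mathbb E\|\mathbb E(V\mid\mathcal F_s)\|^2=\mathbb E\|\mathbb E(V\mid\mathcal F_0)\|^2+\int_0^s\mathbb E\|\operatorname{Cov}(V,\Theta\mid\mathcal F_v)\|_F^2\,dv .$$
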